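\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Worst-Case Guarantee\\ for the Linear Compactor Sketch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantile sketch reads $n$ numbers once and then estimates, to within $\eps n$, how many of them are at most a given query.
The linear compactor sketch of Schiefer, Chen, Indyk, Narayanan, Silwal, and Wagner does this by putting a piecewise-linear function in place of the top levels of the KLL sketch.
Their main theorem is that $O((1/\eps)\log^2\log(1/\delta))$ space suffices for failure probability $\delta$.
We give a short, self-contained proof.
Its main observation is that a batch entering the linear compactor does no more harm, up to a constant factor, than the worst case of the KLL compaction that produced it.
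\end{abstract}

\section{Introduction}

The \emph{rank} $R(q)$ of a query $q$ in a stream of real numbers $x_1,\dots,x_n$ is the number of indices $i$ with $x_i\le q$.
The streaming quantiles problem asks for a small summary, built in one pass, that estimates $R(q)$ to within $\eps n$.

Manku, Rajagopalan, and Lindsay~\cite{mrl} solved the problem in $O((1/\eps)\log^2(\eps n))$ space, and Greenwald and Khanna (GK)~\cite{gk} saved a logarithmic factor.
Karnin, Lang, and Liberty (KLL)~\cite{kll} allow a query to fail with probability $\delta$.
Their hierarchy of compactors uses $O((1/\eps)\log^2\log(1/\delta))$ space, or $O((1/\eps)\log\log(1/\delta))$ when combined with GK.

On real data, interpolation is often much more accurate than these guarantees suggest, as the t-digest~\cite{dunning} shows.
Schiefer et al.~\cite{source} brought interpolation into KLL with their \emph{linear compactor sketch}, and their main theorem says that it retains the first of the two KLL bounds.
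We know of no other proof of this theorem.
The later SplineSketch~\cite{spline} also interpolates, but it is a different algorithm, with a guarantee that depends on the aspect ratio of the data.

\subsection{Our contributions.}

We give a simpler proof of the main theorem of~\cite{source}.
The original argument proves three lemmas, on runs of discarded points, the location of the largest error, and the weights that survive repeated compaction.
It then constructs a compaction that treats old and new points differently, counts the compactions, and sums errors that grow from one to the next.
The lower levels are handled by citing a theorem of KLL.

We use one fact about interpolation: a monotone function that rises by $W$ can be approximated to within $W/p$ using $2p$ of its breakpoints.
The linear compactor keeps $\Omega(k)$ points, where $k$ is the space parameter, and its total weight is $O(kw)$ when it receives items of weight $w$.
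A batch of such items therefore causes error $O(w)$.
That batch weighs at least $kw/2$, and all batches together weigh at most $n$, so the total error is $O(n/k)$.
The argument looks at one batch at a time, so it also applies when $n$ is unknown and the sketch grows.

The fact about monotone functions is the classical idea behind equi-depth histograms and the pruning of quantile summaries~\cite{gk04}.
Comparing the optimal compaction with an explicit candidate is a step we share with~\cite{source}.
Section~\ref{sec:kll} is the argument of KLL, included so that the only outside result we need is Azuma's inequality.
What we add is the accounting by batches.
It also covers the error of inserting points, which the original analysis omits, and avoids a lemma that is incorrect as stated (see the example after Lemma~\ref{lem:sublist}).

\section{Understanding the KLL compactors}\label{sec:kll}

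\subsection{The hierarchy.}

Fix a constant $c\in(1/2,1)$, usually $2/3$, an integer $s\ge2$, and a positive multiple $k$ of $4$.
A sketch of height $H$ has levels $0,\dots,H-1$.
Level $h$ holds items of weight $2^h$ and has the even capacity
\[
k_h=\begin{cases}k&\text{if }h\ge H-s,\\ 2\lceil kc^{H-h}/2\rceil&\text{if }h<H-s.\end{cases}
\]
The estimate of $R(q)$ is the total weight of the stored items that are at most $q$.

Each new item joins level $0$.
Then, from the bottom up, each level with at least $k_h$ items is \emph{compacted}.
If the number of items is odd, the largest stays behind.
The others are sorted, and a fair coin selects the odd or the even positions (a device of Agarwal et al.~\cite{agarwal}).
The selected items move up with doubled weight, and the rest are discarded.
Total weight is conserved.
A level starts each update with fewer than $k$ items, so by induction on $h$ no compaction outputs more than $k$.

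The height may be fixed in advance or may grow.
We only require that it be a nondecreasing function of the number $j$ of items read, including the current one, with
\begin{equation}\label{eq:height}
j\le k2^H\ \text{ at all times},\qquad k2^H\le4n\ \text{ at the end, unless }H\le s.
\end{equation}
For example, $H=\lceil\log_2(n/k)\rceil$ works if $n$ is known, and $H=\lceil\log_2(j/k)\rceil$ works if it is not (compare~\cite{ivkin}).
So does the usual rule of adding a level when the top one is compacted: the stored weight is then less than $k2^H$, and level $H-2$, if it exists, has held $k$ items.
Each rule may be started at any height between $1$ and $s$.

\paragraph{Sampling and space.}
We count space in words, each holding an item, a weight, or $O(\log n)$ bits.
The capacities larger than $2$ sum to $O(sk)$, because they decay geometrically below level $H-s$.
The remaining levels $0,\dots,\ell-1$ hold at most one item each between updates, and KLL replace them by a sampler.
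Here is a way to do so that remains valid as $\ell$ grows.
A compaction of two items keeps the earlier or the later one by a fair coin, so toss the next coin of each such level in advance.
These coins determine which waiting item, if any, will reach level $\ell$.
Store only that item, along with a coin and an occupancy bit per level.
This takes $O(1)$ words and has no effect on the higher levels.
If $\ell>0$, the forgotten items weigh less than $2^\ell\le2^{H-s}\le n/k$.
We may therefore analyze the sketch with every item present and add $n/k$ to the error.

\subsection{Analysis of the hierarchy.}

Azuma's inequality~\cite{azuma} states that martingale differences $X_i$ with $|X_i|\le a_i$, for constants $a_i$, satisfy
$\Pr[|\sum_iX_i|>\lambda]\le2\exp(-\lambda^2/(2\sum_ia_i^2))$ for every $\lambda>0$.

\begin{lemma}[after~\cite{kll}]\label{lem:kll}
Suppose that $(2c-1)(2c)^s\ge8\ln(2/\delta)$, and fix the stream and the query $q$.
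With probability at least $1-\delta$, the KLL compactions together change the estimate by at most $(s+1)n/k$.
\end{lemma}

\begin{proof}
A compaction at level $h$ leaves the estimate unchanged if an even number of the compacted items are at most $q$.
Otherwise it changes the estimate by $\pm2^h$, according to its coin.
The times and levels of the compactions do not depend on the coins.

Let $H$ and $k_h$ have their final values.
Capacities never increase and a weight of at most $n$ leaves level $h$, so this level is compacted $m_h\le n/(k_h2^h)$ times.
Each level $h\ge H-s$ thus contributes at most $n/k$.
If there are lower levels, their changes, in chronological order, are martingale differences, and by~\eqref{eq:height},
\[
\sum_{h<H-s}m_h4^h\le\frac{n2^H}{k}\sum_{d>s}(2c)^{-d}
\le\frac{4(n/k)^2}{(2c-1)(2c)^s}\le\frac{(n/k)^2}{2\ln(2/\delta)}.
\]
Apply Azuma's inequality with $\lambda=n/k$.
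\end{proof}

This proof does not depend on what happens to items after they leave the highest KLL level, so it applies equally to the next sketch.

\section{The linear compactor sketch}\label{sec:sketch}

We now describe the algorithm of~\cite{source}.
Fix a constant integer $t\ge1$, and take $s>t$ and $H>t$.
The top $t$ levels are replaced by one linear compactor $L$ of capacity $tk$.
Each compaction of level $H-t-1$, which has capacity $k$, sends $L$ a \emph{batch} of between $k/2$ and $k$ items of weight $w=2^{H-t}$.
When $H$ increases by one, an empty level is inserted below $L$.

\paragraph{Linear compactors.}
It is convenient to record cumulative weights.
Thus $L$ is a list of pairs $(y_1,r_1),\dots,(y_N,r_N)$, with points $y_1\le\dots\le y_N$, ranks $0\le r_1\le\dots\le r_N$, and total weight $r_N$.
Its contribution $f_L(q)$ to the estimate is $0$ for $q<y_1$, is $r_N$ for $q\ge y_N$, and is
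\[
f_L(q)=r_i+(r_{i+1}-r_i)\frac{q-y_i}{y_{i+1}-y_i}\qquad\text{for }y_i\le q<y_{i+1}.
\]
This function is nondecreasing, and can jump only at $y_1$ or at a repeated point.
Initially $L$ is empty and $f_L=0$.

\paragraph{Adding a batch.}
A batch $b_1\le\dots\le b_m$ is read as the list $B$ of pairs $(b_i,iw)$.
Put $F=f_L+f_B$.
The points of the two lists are merged, and each point $z$ receives the rank $F(z)$, except that the first copy of a repeated point receives the left limit $F(z^-)$.

\paragraph{Compacting.}
If $L$ now has $N>tk$ pairs, it is replaced by a sublist $L'$ of $\lceil N/2\rceil$ pairs, including the first and the last, that minimizes the supremum loss $\|f_L-f_{L'}\|_\infty$.
Since $N\le tk+k\le2tk$, one compaction brings the list within capacity.

\medskip
We have made explicit some conventions that~\cite{source} leaves open: the rounding, the growth of $H$, the treatment of ties in a merge, and the retention of the endpoints, which its interpolation formula presupposes.

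\section{Analysis}

\begin{theorem}[Theorem 4.1 of~\cite{source}]\label{thm:main}
Fix $t\ge1$ and $c\in(1/2,1)$.
For all $\eps,\delta\in(0,1)$, there are $s$ and $k$ for which the linear compactor sketch uses $O((1/\eps)\log^2\log(1/\delta))$ space and, for every stream and every fixed query $q$, estimates $R(q)$ to within $\eps n$ with probability at least $1-\delta$.
\end{theorem}

As usual, $\log\log(1/\delta)$ is understood to be at least $1$.

\paragraph{Analyzing the linear compactor.}
Every list has a good short sublist, however it was produced.

\begin{lemma}\label{lem:sublist}
Let $L$ have total weight $W$, and let $p\ge1$ be an integer.
One can mark at most $2p$ pairs, including the first and the last, so that every sublist $L'$ containing the marked pairs satisfies $\|f_L-f_{L'}\|_\infty\le W/p$.
\end{lemma}

\begin{proof}
Mark the first and last pairs.
For each threshold $\theta=W/p,\,2W/p,\dots,(p-1)W/p$, also mark the two adjacent pairs with $r_i<\theta\le r_{i+1}$, if they exist.

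The two functions agree outside $[y_1,y_N)$.
Any other query lies in $[y_a,y_b)$ for consecutive retained indices $a<b$.
If $b=a+1$, the functions agree there too.
Otherwise $(r_a,r_b]$ contains no threshold, so $r_b-r_a\le W/p$, and by monotonicity both values lie in $[r_a,r_b]$.
\end{proof}

It matters that we keep the pairs on both sides of a threshold.
If the points $0,9,10$ have weights $1,1,99$, then discarding the middle one changes $f_L(9)$ from $2$ to $91$.
In particular, the weight of a discarded run does not bound the error, contrary to Lemma~4.1 of~\cite{source}.

\begin{lemma}\label{lem:batch}
Moving a batch of items of weight $w$ into $L$, including any resulting compaction, changes the estimate for every query by at most $2^{t+3}w$.
\end{lemma}

\begin{proof}
Before the move, the batch contributes a step function with a step of height $w$ for each item.
Replacing this function by $f_B$ costs at most $w$.

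The merged list contains every breakpoint of $F=f_L+f_B$.
It therefore reproduces $F$, except that a jump at an unrepeated point may be spread over the preceding interval.
The height of such a jump is the first rank of $B$ or of $L$.
The former is $w$.
The latter is at most $w$, since it is either $0$ or inherited from the first rank of an earlier batch.
So merging costs at most $w$.

Finally, \eqref{eq:height} bounds the total weight of $L$ by $k2^H=2^tkw$.
A compaction keeps at least $tk/2$ pairs and chooses them optimally.
By Lemma~\ref{lem:sublist} with $p=tk/4$, it costs at most $2^{t+2}w/t$.
The three costs sum to at most $2^{t+3}w$.
\end{proof}

\paragraph{Combining the bounds.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An arrival changes the estimate and the true rank equally, so all error comes from KLL compactions, batches, and sampling.
A batch of items of weight $w$ weighs at least $kw/2$, and all batches together weigh at most $n$.
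Hence $\sum_{\text{batches}}w\le2n/k$, and by Lemma~\ref{lem:batch} the batches contribute at most $2^{t+4}n/k$.

Choose $s>t$ with $s=O(\log\log(1/\delta))$ so that Lemma~\ref{lem:kll} applies.
With probability at least $1-\delta$, the total error, including $n/k$ for sampling, is at most
\[
(s+2+2^{t+4})\,\frac nk.
\]
This is at most $\eps n$ for a suitable $k=O(s/\eps)$.
The KLL levels use $O(sk)$ words and $L$ uses $O(tk)$, for a total of $O(s^2/\eps)=O((1/\eps)\log^2\log(1/\delta))$.
\end{proof}

\end{document}
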